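# The Power of a Second Crew in the Recovery of Systems with Monotone Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a disruption, damaged components lose health while they wait and gain health while a crew works on them, until they either fail or are repaired for good. We study how $m$ crews should be switched among the components to maximize the total weight repaired, with or without a time budget. Earlier guarantees require constant rates of repair and deterioration, in one of two extreme regimes. We allow each component its own deterministic dynamics on a finite set of health levels. We assume only that repair never hurts, that waiting never helps, and that both preserve the order of the levels. For every $m\ge2$, we compute a policy that earns at least $1/134$ of the optimal reward, in time polynomial in the numbers of components and levels. For $m=1$, no constant fraction can be guaranteed in polynomial time unless P = NP. One crew can still earn $1/(88\kappa+178)$ of its optimum if each component's ratio of repair to deterioration stays at least $1/\kappa$ or stays below $\kappa$, in a sense that we make precise. With $\kappa=1$ this covers all constant rates. Finally, for each fixed $m\ge 2$, the problem with a time budget has no polynomial-time approximation scheme unless P = NP.

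## I. Introduction

We consider a system whose components have been damaged by a flood, a fire or an attack, and which keep getting worse while nobody attends to them. A component that is neglected for too long fails permanently, while one that is restored to full health needs no further attention. An entity with a few repair crews must choose which components to work on at each time step, so as to save as much total weight as possible.

Gehlot, Sundaram and Ukkusuri [1] formulated this switched control problem for one crew and constant rates. When deterioration is at least as fast as repair, they showed that the crew should finish each component before moving on. When repair is faster by a factor comparable to the number of components, they showed that it should keep switching to the weakest member of a suitable subset. They left open the range between these regimes, as well as non-constant rates, simultaneous repairs and time budgets.

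Non-constant rates matter in the motivating applications. A large fire spreads faster than a small one, corrosion accelerates once a coating is lost, and some stages of a repair are undone if they are interrupted. One component may therefore pass through both regimes of [1] several times. We ask whether a provably good policy can still be found when the shape of the dynamics is unrestricted.

### Contributions of this paper

We treat heterogeneous, deterministic, order-preserving dynamics that are given as tables over finitely many health levels. For this class the answer depends on whether there is a second crew.

1. With $m\ge2$ crews, a policy within a factor $134$ of optimal can be computed in polynomial time (Theorem 1). The factor does not depend on the dynamics, the weights, the time budget or the size of the instance.
2. With one crew, every constant factor is NP-hard to achieve, even with equal weights and no time budget (Theorem 3).
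3. With one crew, a factor $88\kappa+178$ is achievable if each component's ratio of repair to deterioration is bounded on one side by $\kappa$ (Theorem 2). This gives a constant factor for the whole model of [1], including its open range, in time polynomial in the number of components and the common denominator of the data. In the worst case, a second crew multiplies the optimal reward by $\Theta(\kappa)$.
4. For each fixed $m\ge2$, the problem with a time budget has no approximation scheme unless P = NP (Proposition 1).

The positive results rest on one observation. If a component receives little repair and yet stays well above its unattended decline, then it must pass through a level at which occasional single visits suffice to hold it. Once it has been brought to that level, further progress can be postponed indefinitely. One crew can therefore hold many components while another advances them one at a time. Apart from the time budget, this reduces the interaction between components to one inequality per component.

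### Relationship to existing literature

The closest works are [1] and two sequels, all with constant rates. The paper [2] adds precedence and time constraints, proves that the resulting problem is NP-hard, and gives approximation guarantees within the two extreme regimes. The paper [3] assigns each component to one of several agencies, again within those regimes. Our hardness results use no precedence constraints, and our crews may work on the same component at different times. The deteriorating jobs of [4] and the multi-crew network repairs of [5] are not lost through neglect, so they never have to be kept alive.

Keeping several systems safe by periodic visits leads to pinwheel scheduling [6]; see [7] for recent progress. Colombo, Bahraini and Falcone [8] made this connection for invariant sets of networked control systems, and Sadraddini and Belta [9] used repeated control sequences for the safety of monotone systems. Our holding levels are scalar invariant sets of this kind, and we use the power-of-two schedules of [6]. In addition, we must select the components, move them from one invariant set to another, and compete with every possible control sequence.

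Our problem is also a deterministic restless bandit [10]. The constant-factor policies for "monotone bandits" in [11] concern average reward and a different notion of monotonicity. Our selection step is an application of the local-ratio, or two-phase, technique of [12], [13]. Our hardness proof encodes a graph by unions of intervals, as in [14].

Section II states the problem. Section III treats two or more crews. Section IV treats one crew and contains the hardness results.

## II. Problem Statement

The components are represented by a set $\mathcal V$ of $N$ nodes. Node $j$ has a rational weight $w^j\ge0$ and a finite set $\mathcal S_j\subset[0,1]$ of health levels that contains $0$ and $1$. Its initial health is $v_0^j\in\mathcal S_j\setminus\{0,1\}$. At each time step $t=0,1,\ldots$, the entity targets a set $u_t\subseteq\mathcal V$ of at most $m$ nodes, and

$$
v^j_{t+1}=\begin{cases}f_j(v^j_t)&\text{if } j\in u_t,\\ g_j(v^j_t)&\text{if } j\notin u_t,\end{cases}\tag{1}
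$$

where $f_j,g_j:\mathcal S_j\to\mathcal S_j$. We call the two cases a *repair step* and an *idle step* of node $j$. Powers of a map denote its iterates.

**Assumption 1.** The maps $f_j$ and $g_j$ are nondecreasing, $g_j(v)\le v\le f_j(v)$ for all $v$, $f_j(0)=0$, and $g_j(1)=1$.

The levels $0$ (*permanent failure*) and $1$ (*permanent repair*) are thus absorbing. We will often use the following consequence, which we call *monotonicity*. The final health of a node cannot decrease if we raise its starting health, delete an idle step, or replace an idle step by a repair step.

**Definition 1.** Given a time budget $H\in\{1,2,\ldots\}\cup\{\infty\}$, the **reward** of a control sequence is the total weight of the nodes $j$ with $v_t^j=1$ for some $t\le H$. The largest reward attainable with $m$ crews is denoted by $\mathrm{OPT}_m$.

**Problem 1.** Given $m$, $H$ and nodes that satisfy Assumption 1, find a control sequence that maximizes the reward.

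The maps are given as tables. A polynomial-time algorithm may therefore take time polynomial in $N$, in $L=\max_j|\mathcal S_j|$, and in the encoding length of the weights and of $H$. We may assume that $m\le N$ whenever $m>2$.

**Example 1.** The model of [1] has $m=1$, $H=\infty$, and

$$f_j(v)=\min(1,v+\Delta^j_{inc}),\qquad g_j(v)=\max(0,v-\Delta^j_{dec})$$

for $0<v<1$. If the rates and initial healths are rational, we take $L-1$ to be their common denominator. Damage that grows geometrically is described by $g_j(v)=\max(0,1-\beta_j(1-v))$ with $\beta_j>1$. Rounding such a map down to a grid preserves Assumption 1.

## III. Control Policies for $m\ge2$

We first study a single node. We then give a condition under which many nodes can be repaired together, and finally select a heavy set of nodes that meets it. Throughout, $\lambda\ge1$ is a fixed integer. Two crews need only $\lambda=1$, and larger values are used in Section IV. Powers of two are the numbers $1,2,4,\ldots$.

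### A. Holding levels along a trajectory

Fix a node and drop its index.

**Definition 2.** A **trajectory** $x$ of length $C$ is a choice of repair or idle at each of the steps $0,\ldots,C-1$, whose health values $x_0=v_0,x_1,\ldots,x_C$ reach $1$ for the first time at $C$. We write $K_x(t)$ for its number of repair steps before time $t$, and $|x|$ for its total number of repair steps. Its **departure time** is

$$\theta=\max\{t\le C:\ x_t\le g^{\lfloor t/2\rfloor}(x_0)\}.\tag{2}$$

We have $0\le\theta<C$. A node that has been ignored for at most $\lfloor\theta/2\rfloor$ steps has health at least $x_\theta$, so the part of $x$ before $\theta$ can be skipped.

**Definition 3.** For an integer $p\ge1$, a level $z>0$ is **$p$-holding** if $g^{p-1}(f(z))\ge z$.

A node that is targeted at such a level, and then once in every $p$ steps, never falls below it. A $p$-holding level is also $p'$-holding for all $p'\le p$. If $f(z)=1$, then $z$ is $p$-holding for every $p$.

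The next result shows that a trajectory can economize on repair after its departure time only by using holding levels.

**Lemma 1.** *Let $p\ge1$ and $t>\theta$ be integers with $2pK_x(t)\le t-\theta$. Then $x$ has a repair step $\tau\in[\theta,t)$ for which $x_\tau$ is $p$-holding.*

*Proof.* If $t\ge C$, take $\tau=C-1$. Suppose that $t<C$ and that no such step exists. Put $b=g^{\lfloor t/2\rfloor}(x_0)$ and

$$\phi(v)=\min\{n\ge0:\ g^n(v)\le b\},$$

with $\min\emptyset=\infty$. Since $x_\theta\le g^{\lfloor\theta/2\rfloor}(x_0)$, we have

$$\phi(x_\theta)\le\lfloor t/2\rfloor-\lfloor\theta/2\rfloor\le\frac{t-\theta+1}{2}.$$

For $\theta<\tau\le t$, the maximality of $\theta$ gives $x_\tau>g^{\lfloor\tau/2\rfloor}(x_0)\ge b$. Hence $\phi(x_t)\ge1$, and each idle step in $[\theta,t)$ lowers $\phi$ by exactly one.

At a repair step $\tau\in[\theta,t)$ we have $g^{p-1}(x_{\tau+1})<x_\tau$, so $\phi$ rises by at most $p-1$. If there are $k\le K_x(t)$ such steps, then

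$$1\le\phi(x_t)\le\frac{t-\theta+1}{2}+(p-1)k-(t-\theta-k)=pk-\frac{t-\theta}{2}+\frac12\le\frac12 .$$

This is a contradiction. ∎

We use this result on a dyadic scale. The **rank** $d(x)$ is the largest power of two $d$ such that

$$(d-1)\lambda\le\lfloor\theta/2\rfloor.\tag{3}$$

For powers of two $e$ and $q$, let $k_x(e)=K_x(8\lambda e)$, and let $\tau_x(q)$ be the first repair step $\tau\ge\theta$ for which $x_\tau$ is $2\lambda q$-holding. The step $C-1$ always qualifies, so $\tau_x(q)$ exists. It is nondecreasing in $q$.

**Corollary 1.** *Let $e\ge d(x)$ and $q$ be powers of two. Then $k_x(e)\ge1$. Moreover, if $q\,k_x(e)\le e$, then $\tau_x(q)<8\lambda e$.*

*Proof.* The maximality of $d(x)$ gives $\lfloor\theta/2\rfloor<(2d(x)-1)\lambda$, and so $\theta<4\lambda e$. The second claim is therefore Lemma 1 with $t=8\lambda e$ and $p=2\lambda q$. If $k_x(e)$ were zero, that claim would produce a repair step before $8\lambda e$, which is impossible. ∎

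### B. Repairing an admissible list of nodes

Divide time into *rounds* of $\lambda$ steps, numbered from $0$. In each round we name at most one *lead* node and at most one *held* node, and the two may coincide. Suppose that the entity can carry out a round so that a node that starts it with health $v$ ends it with health at least

- **(A1)** $f(v)$, if it is the lead node;
- **(A2)** $f(g^{\lambda-1}(v))$, if it is the held node;
- **(A3)** $g^\lambda(v)$, in all cases.

Property (A3) is automatic. Two crews achieve (A1) and (A2) with $\lambda=1$ by targeting both named nodes.

**Definition 4.** Consider a list $x^1,\ldots,x^n$ of trajectories of distinct nodes, each of length at most $H$, with ranks $d_1\le\dots\le d_n$. The list is **admissible** if

$$\sum_{i<j}k_{x^i}(d_j)<\frac{d_j}{4}\quad\text{for all }j,\qquad\text{and}\qquad\sum_i|x^i|\le\frac{H}{3\lambda}.\tag{4}$$

The trajectories in an admissible list may demand many repairs at the same time step. Nevertheless, all of their nodes can be saved.

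**Lemma 2.** *Suppose that (A1)–(A3) hold. Then all nodes of an admissible list can be repaired by time $H$. The control sequence can be constructed in time polynomial in $\lambda$, $L$ and the total length of the trajectories. Property (A2) is not needed if every $4\lambda$-holding level $z$ of these nodes satisfies $f(z)=1$.*

*Proof.* We call the node of $x^i$ node $i$, and write $k_i$, $\tau_i$, $\theta_i$ and $C_i$ for the quantities associated with $x^i$.

*Step 1: phases.* Let $e_1<\dots<e_R$ be the ranks that occur. Let $\mathcal V_r$ be the set of nodes of rank at most $e_r$, and let $\mathcal V_r^-$ be this set without its last member in the list. Then $\mathcal V_{r-1}\subseteq\mathcal V_r^-$. Applying (4) to that last member gives

$$\sum_{i\in\mathcal V_r^-}k_i(e_r)<\frac{e_r}{4}.\tag{5}$$

For $r\ge2$ the sum is at least $1$ by Corollary 1, so $e_r\ge8$.

Put $a_1=0$, and $a_r=3e_r/4$ for $r\ge2$. Phase $r$ consists of the rounds $a_r,\ldots,a_{r+1}-1$, and phase $R$ has no end. For $r<R$, the inequality $e_{r+1}\ge2e_r$ gives

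$$a_{r+1}-a_r\ge\tfrac38e_{r+1}\ge\max\{2,e_r/2\}.\tag{6}$$

*Step 2: periods.* For $i\in\mathcal V_r^-$, let $\hat q_{i,r}$ be the power of two with

$$\frac{e_r}{2k_i(e_r)}\le\hat q_{i,r}<\frac{e_r}{k_i(e_r)}.$$

Since $1\le k_i(e_r)<e_r/4$, we have $2<\hat q_{i,r}\le e_r/2$. For the last member of $\mathcal V_r$, put $\hat q_{i,r}=2$. For $i\in\mathcal V_r$, define

$$q_{i,r}=\max\{\hat q_{i,r'}:\ r'\le r,\ i\in\mathcal V_{r'}\},\qquad \tau_{i,r}=\tau_i(q_{i,r}).$$

Both are nondecreasing in $r$. We also put $\tau_{i,R+1}=C_i-1$.

By (6), $q_{i,r}$ is at most the length of phase $r$. By (5),

$$\sum_{i\in\mathcal V_r}\frac1{q_{i,r}}\le\frac12+\sum_{i\in\mathcal V_r^-}\frac{2k_i(e_r)}{e_r}\le1.\tag{7}$$

If $i\in\mathcal V_r^-$, then $q_{i,r}>2$, so the maximum that defines it is attained at some $r'$ with $i\in\mathcal V_{r'}^-$. Corollary 1 with $e=e_{r'}$ then yields

$$\tau_{i,r}<8\lambda e_r\qquad\text{for all } i\in\mathcal V_r^-.\tag{8}$$

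*Step 3: the schedule.* Give each $i\in\mathcal V_r$ a residue class modulo $q_{i,r}$, so that the classes are pairwise disjoint. This can be done in increasing order of period, because the earlier periods divide the current one and, by (7), leave a residue free. During phase $r$, node $i$ is the held node in the rounds of its class.

The lead nodes are chosen in runs. Let $\tau$ be a repair step of $x^i$. A *run covering $[\sigma,\tau]$* makes $i$ the lead node for as many consecutive rounds as $x^i$ has repair steps in $[\sigma,\tau]$. By (A1) and monotonicity,

$$\text{if the run starts with health at least }x^i_\sigma,\text{ it ends with health at least }f_i(x^i_\tau).\tag{9}$$

Starting at round $a_r$, we perform the following runs without pauses.

1. Each node $i$ of rank $e_r$, in list order, receives its *first run*, which covers $[\theta_i,\tau_{i,r}]$.
2. Each $i\in\mathcal V_r$ with $\tau_{i,r}<\tau_{i,r+1}$ receives a run covering $[\tau_{i,r},\tau_{i,r+1}]$.

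*Step 4: the runs fit in their phases.* Let $n_i$ be the number of repair steps of $x^i$ in $[\theta_i,\tau_{i,r+1}]$. If node $i$ has one run in phase $r$, that run takes at most $n_i$ rounds. If it has two, they take $n_i+1$ rounds, and $n_i\ge2$. In both cases it uses at most $3n_i/2$ rounds.

For $r<R$ we have $\mathcal V_r\subseteq\mathcal V_{r+1}^-$, so (8) gives $n_i\le k_i(e_{r+1})$. By (5), the runs of phase $r$ take fewer than $3e_{r+1}/8$ rounds in total. They therefore fit, by (6).

*Step 5: the first runs begin in time.* By (8), the first run of a node $i\in\mathcal V_r^-$ of rank $e_r$ takes at most $k_i(e_r)$ rounds. By (5), every first run of phase $r$ thus begins in a round $\rho<a_r+e_r/4\le e_r$. For the node $i$ that receives it, (3) gives $\rho\lambda\le\lfloor\theta_i/2\rfloor$. By (A3) and (2), the run starts with health at least $x^i_{\theta_i}$.

*Step 6: progress is preserved between runs.* Consider two successive runs of node $i$. The interval covered by the second begins at the step $\tau$ where the interval covered by the first ends. Put $z=x^i_\tau$, and suppose that the first run ends with health at least $f_i(z)$. We claim that the second starts with health at least $z$.

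Call a round a *visit* if $i$ is the lead or the held node in it. Consider the visits from the last round of the first run to the first round of the second. Let $\rho<\rho'$ be two consecutive ones, with $\rho'$ in phase $r$.

The runs of all earlier phases are complete by then. Hence either $\tau=\tau_{i,r}$, or $r<R$ and $\tau=\tau_{i,r+1}$. In both cases $z$ is $2\lambda q_{i,r}$-holding.

Next, $\rho'-\rho\le2q_{i,r}$. If $\rho$ lies in phase $r$, the gap is at most $q_{i,r}$. Otherwise, $i$ is held in one of the last $q_{i,r-1}$ rounds of phase $r-1$ and in one of the first $q_{i,r}$ rounds of phase $r$, and $q_{i,r-1}\le q_{i,r}$. It follows that

$$g_i^{(\rho'-\rho)\lambda-1}(f_i(z))\ge z.$$

Suppose that the health is at least $f_i(z)$ after round $\rho$. By (A3), it is at least $z$ at the start of round $\rho'$. If $i$ is held in that round, (A2) and (A3) show that it is again at least $f_i(z)$ at the end. The claim follows by induction over the visits.

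*Step 7: completion.* By Steps 5 and 6, the hypothesis of (9) holds for every run. The last run of node $i$ covers an interval that ends at $C_i-1$, so it ends with health $1$.

By Step 4, all runs finish within $a_R+\frac32\sum_i|x^i|$ rounds. We have $a_R\le e_R-1$, so (3) gives $a_R\lambda\le H/2$. Together with (4), this bounds the number of time steps by $H$.

Finally, the level $x^i_{\tau_{i,r}}$ is $4\lambda$-holding because $q_{i,r}\ge2$. Under the last hypothesis of the lemma, each first run therefore repairs its node. Step 6, which is the only use of (A2), is then unnecessary. ∎

### C. Selecting an admissible list

Let $E$ be the smallest power of two with $E\ge NL$, and put $T=8\lambda E$. Call a trajectory *short* if its length is at most $\min\{H,2T\}$. By (3), a short trajectory has rank at most $8E$. The next result shows that short trajectories suffice for comparison with an optimal sequence, however long that sequence is.

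**Lemma 3.** *Let $\mathcal O$ be the set of nodes repaired by time $H$ in an optimal sequence with $M$ crews. There are short trajectories $o^j$, $j\in\mathcal O$, such that for every power of two $e$,*

$$\sum_{j\in\mathcal O}k_{o^j}(e)\le8\lambda Me\qquad\text{and}\qquad\sum_{j\in\mathcal O}|o^j|\le MH.\tag{10}$$

*Proof.* Take the trajectory of $j$ in the optimal sequence. Delete its idle steps from time $T$ onward, and stop when the health reaches $1$. By monotonicity this gives a trajectory $o^j$, whose length and number of repair steps are at most those of the original. This proves the second inequality.

Each step of $o^j$ from time $T$ onward strictly raises the health, since otherwise the health would never reach $1$. There are thus at most $L$ such steps, and $o^j$ is short.

If $e\le E$, the first inequality counts repair steps of the original sequence and holds because there are $M$ crews. If $e\ge2E$, its left side is at most $MT+NL\le2MT\le8\lambda Me$. ∎

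Call a short trajectory *light* if $|x|\le H/(6\lambda)$. For trajectories $x$ and $y$, define

$$\mu(x,y)=\mathbf 1[x\text{ and }y\text{ belong to the same node}]+\frac{4k_x(d(y))}{d(y)}+\frac{6\lambda|x|}{H},\tag{11}$$

where the last term is zero if $H=\infty$. This quantity measures how much the choice of $x$ obstructs a later choice of $y$.

**Algorithm 1** (Generation of an admissible list). Maintain a stack, initially empty, of trajectories $y$ with values $\delta_y>0$. The current *price* of a trajectory $x$ is $\pi(x)=\sum_{y\text{ on the stack}}\delta_y\,\mu(x,y)$.

1. For $d=8E,4E,\ldots,1$, and for each node $j$, find a light trajectory $x$ of $j$ that has the least price among those of rank $d$. If one exists and $\pi(x)<w^j$, push it with $\delta_x=w^j-\pi(x)$, using its price before the push.
2. Start with an empty list $\mathcal A$ and pop the trajectories one at a time. Append the popped trajectory $y$ to $\mathcal A$ if $\sum_{x\in\mathcal A}\mu(x,y)<1$.

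**Lemma 4.** *Algorithm 1 runs in time polynomial in the input size and $\lambda$, and returns an admissible list. Let $W_1$ be the total weight of its nodes. Let $W_0$ be the largest weight of a node that can be repaired on its own by time $H$, or zero if there is none. Then, for every $M\ge1$,*

$$\mathrm{OPT}_M\le(1+44\lambda M)\max\{W_0,W_1\}.\tag{12}$$

*Proof.* For a fixed node, the price of a trajectory is a constant plus a charge for each repair step, and each charge depends only on the time of the step. To minimize it, try every departure time $\theta$ that gives rank $d$. Form the acyclic graph on triples (time, health, number of repair steps so far) whose arcs follow (1). Keep only the triples allowed in a light trajectory. Enforce (2) by requiring $x_\theta\le g^{\lfloor\theta/2\rfloor}(x_0)$, and $x_t>g^{\lfloor t/2\rfloor}(x_0)$ for $t>\theta$. A cheapest path that first reaches health $1$ after time $\theta$ solves the subproblem. There are polynomially many pushes, and each adds polynomially many bits to the prices. This proves the bound on the running time.

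Trajectories are popped in nondecreasing order of rank. The first two terms of (11) ensure that the nodes of $\mathcal A$ are distinct and that the first condition of (4) holds. The third term shows that the members of $\mathcal A$ before the last have at most $H/(6\lambda)$ repair steps in total. The last member is light, so the second condition of (4) also holds.

Let $\Sigma$ be the sum of all the values $\delta_y$. The weight of the node of a pushed trajectory $x$ equals $\delta_x+\sum_y\delta_y\mu(x,y)$, where $y$ ranges over the trajectories pushed before $x$. Summing over $x\in\mathcal A$ gives

$$W_1=\sum_y\delta_y\Big(\mathbf 1[y\in\mathcal A]+\sum_{x\in\mathcal A\text{ pushed after }y}\mu(x,y)\Big)\ge\Sigma,$$

because Step 2 rejects $y$ only when the inner sum is at least $1$.

Once Step 1 has handled the pair $(d,j)$, every light trajectory of $j$ with rank $d$ has price at least $w^j$, by the first term of (11). Prices never decrease during Step 1. Using the prices at its end, and then (10), we obtain

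$$\sum_{j:\ o^j\text{ light}}w^j\le\sum_y\delta_y\sum_{j\in\mathcal O}\mu(o^j,y)\le(1+32\lambda M+6\lambda M)\,\Sigma.$$

By (10), at most $6\lambda M$ of the trajectories $o^j$ are not light. Each of their nodes has weight at most $W_0$. Adding the two contributions gives (12). ∎

### D. An approximately optimal policy for arbitrary monotone dynamics

**Theorem 1.** *Suppose that Assumption 1 holds and $m\ge2$. A control sequence for $m$ crews with reward at least $\mathrm{OPT}_m/134$ can be computed in polynomial time. More generally, its reward $W$ satisfies, for every $M\ge1$,*

$$\mathrm{OPT}_M\le\Big(1+\frac{1+44M}{\lfloor m/2\rfloor}\Big)W.\tag{13}$$

*Proof.* Take $\lambda=1$. On any subset of the nodes, a pair of crews can either repair the list from Algorithm 1, by Lemma 2, or repair the best single node. By Lemma 4, the better choice earns at least a fraction $1/(1+44M)$ of the $M$-crew optimum for that subset.

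Form $\lfloor m/2\rfloor$ pairs. Plan them one after another, each on the nodes not selected for the earlier pairs, and execute all the plans in parallel from time $0$. The optimum of each subset considered is at least $\mathrm{OPT}_M-W$. Hence

$$W\ge\lfloor m/2\rfloor\,\frac{\mathrm{OPT}_M-W}{1+44M},$$

which is (13). For $M=m$, the factor in (13) is largest at $m=3$, where it equals $134$. ∎

**Remark 1.** Within each pair, one crew works in uninterrupted runs. The other makes single-step visits according to a periodic table, which changes only $O(\log(NL))$ times. No health measurements are needed after time $0$. By monotonicity, the selected nodes are still repaired if the true outcome of each step is at least as good as (1) predicts.

## IV. Control Policies for $m=1$

A single crew must interrupt its lead node whenever it holds another node. We first identify a class of dynamics for which this costs a bounded factor. We then show that no constant factor is achievable in general unless P = NP.

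### A. An approximately optimal policy when the ratio of the rates is bounded on one side

**Definition 5.** Let $\kappa\ge1$ be an integer. A node is **$\kappa$-bounded** if at least one of the following conditions holds:

$$g(f^\kappa(v))\ge v\quad\text{for all }v;\tag{14}$$

$$g^\kappa(f(v))<v\quad\text{for all }v>0\text{ with }f(v)<1.\tag{15}$$

Condition (14) says that $\kappa$ repair steps always pay for one idle step. Condition (15) says that one repair step never pays for $\kappa$ idle steps, unless it finishes the node. Different nodes may satisfy different conditions. Since $f^\kappa=f^L$ and $g^\kappa=g^L$ for $\kappa\ge L$, we may assume that $\kappa\le L$.

**Theorem 2.** *Suppose that Assumption 1 holds and that every node is $\kappa$-bounded. A control sequence for one crew with reward at least $\mathrm{OPT}_1/(88\kappa+178)$ can be computed in polynomial time. More generally, its reward $W$ satisfies $\mathrm{OPT}_M\le(2+88M(\kappa+2))W$ for every $M\ge1$.*

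*Proof.* Take $\lambda=\kappa+2$. Split the nodes into those that satisfy (14) and the rest, which satisfy (15).

For the first group, the crew spends the first $\kappa+1$ steps of each round on the lead node and the last step on the held node. This gives (A2). Applying (14) at the level $f(v)$ gives $g(f^{\kappa+1}(v))\ge f(v)$, which is (A1).

For the second group, the crew spends the whole round on the lead node, so (A1) holds. A $4\lambda$-holding level $z$ satisfies $g^\kappa(f(z))\ge z$, and so (15) forces $f(z)=1$. Hence (A2) is not needed.

Lemmas 2 and 4 therefore apply to each group, and give a sequence within a factor $1+44\lambda M$ of that group's $M$-crew optimum. The two optima add up to at least $\mathrm{OPT}_M$. The better of the two sequences thus has the stated reward. ∎

**Corollary 2.** *Consider the constant-rate model of Example 1, with arbitrary weights, any time budget, and arbitrary heterogeneous rational rates and initial healths. A control sequence for one crew that is within a factor $266$ of optimal can be computed in time polynomial in the input size and the common denominator of the rates and healths.*

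*Proof.* Take $\kappa=1$. Node $j$ satisfies (14) if $\Delta^j_{inc}\ge\Delta^j_{dec}$, and (15) otherwise. ∎

This includes the range $\Delta_{dec}<\Delta_{inc}<(N-1)\Delta_{dec}$, for which [1] gives no guarantee.

### B. Hardness for arbitrary monotone dynamics

We use nodes whose repair proceeds in stages, where an interruption undoes the work on the current stage. A **staircase** has integer parameters $(p_1,\ell_1),\ldots,(p_Q,\ell_Q)$, with $p_c\ge1$ and $\ell_c\ge2$. Its levels between $0$ and $1$ form the stages $1,\ldots,Q$, in increasing order. Stage $c$ consists of a *landing* of $p_c$ levels, followed by a *ramp* of $\ell_c-1$ levels. The node starts at the top of landing $1$.

- A repair step moves every level of landing $c$ to the first level of ramp $c$, and moves each ramp level to the next. From the last level of ramp $c$ it leads to the top of landing $c+1$, or to $1$ if $c=Q$.
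- An idle step moves every level of ramp $c$ to the top of landing $c$. It moves each landing level to the next lower landing level, skipping ramps, and moves the lowest one to $0$.

These maps satisfy Assumption 1 and have the following properties.

- **(S1)** Rising above stage $c$ requires $\ell_c$ consecutive repair steps, and this many suffice from anywhere in stage $c$.
- **(S2)** A node in stage $c$ or below fails after $p_1+\dots+p_c+1$ consecutive idle steps.
- **(S3)** Suppose that a node is at or above the top of landing $c$. After fewer than $p_c$ idle steps followed by one repair step, it is again at or above that level.

**Example 2.** Take $H=\infty$ and $N$ staircases of unit weight, each with the single stage $(p_1,\ell_1)=(N,N+1)$. By (S1) and (S2), one crew can finish a node only by losing all the others, so $\mathrm{OPT}_1=1$. With two crews, one cycles through the nodes and keeps them alive by (S3), while the other finishes them in turn. Thus $\mathrm{OPT}_2=N$.

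**Remark 2.** The nodes of Example 2 satisfy (15) with $\kappa=N+1$. Together with Theorem 2, this shows that the supremum of $\mathrm{OPT}_2/\mathrm{OPT}_1$ over $\kappa$-bounded instances lies between $\kappa-1$ and $176\kappa+354$. In contrast, (13) gives $\mathrm{OPT}_{2m}\le266\,\mathrm{OPT}_m$ for all $m\ge2$, under Assumption 1 alone.

Let $\alpha(G)$ denote the size of a largest independent set of a graph $G$.

**Lemma 5.** *Fix $D\ge1$. From a graph $G$ with $N$ vertices and maximum degree at most $D$, one can construct in polynomial time one staircase per vertex and a polynomially bounded integer $H_G$, with the following properties. Every set of nodes that one crew can repair is independent in $G$. Every independent set can be repaired by one crew by time $H_G$.*

*Proof.* Color the edges greedily with $Q=2D$ colors so that each color class is a matching. For each color $c$, the matched pairs and the unmatched vertices partition the vertex set into blocks. Number these blocks with distinct integers from $\{1,\ldots,N\}$, and let $b_c(j)$ be the number of the block that contains $j$.

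Put $\Lambda_c=(4N)^c$, and give vertex $j$ the staircase with

$$p^j_c=3b_c(j)\Lambda_c,\qquad\ell^j_c=(3b_c(j)+1)\Lambda_c,\qquad c=1,\ldots,Q.$$

Since $D$ is fixed, the number of levels is polynomial in $N$. We also have

$$p^j_1+\dots+p^j_{c-1}\le3N\sum_{c'=1}^{c-1}\Lambda_{c'}<\Lambda_c,\qquad\ell^j_c\le\Lambda_{c+1}.\tag{16}$$

Suppose that $i$ and $j$ are joined by an edge of color $c$, and that one crew repairs both. Let $i$ be the first of the two to rise above stage $c$. By (S1), node $j$ is idle during the preceding $\ell^i_c$ steps, and it is in stage $c$ or below throughout. Since $b_c(i)=b_c(j)$, (16) gives

$$\ell^i_c=p^j_c+\Lambda_c\ge p^j_1+\dots+p^j_c+1.$$

Hence $j$ fails by (S2), which is a contradiction.

Conversely, let $I$ be independent. For each $c$, the numbers $b_c(j)$ with $j\in I$ are distinct. Order the pairs $(c,j)$ with $j\in I$ first by $c$ and then by $b_c(j)$. If $(c',i)$ comes after $(c,j)$, then

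$$p^i_{c'}\ge\ell^j_c+2\Lambda_c>\ell^j_c+2N.\tag{17}$$

For $c'=c$ this follows from $b_c(i)\ge b_c(j)+1$, and for $c'>c$ it follows from (16).

Process the pairs in this order. For the pair $(c,j)$, first target every node of $I$ once, and then target $j$ for $\ell^j_c$ consecutive steps. We claim that whenever the crew leaves a node $i$, that node is at or above the top of landing $c'$, where $(c',i)$ is its first unfinished pair. If it has no unfinished pair, we claim that it is repaired.

Each node starts at the top of landing $1$. An absence from $i$ either lasts fewer than $N$ steps, or contains the long run of exactly one pair $(c,j)$ that precedes $(c',i)$. In the latter case it lasts fewer than $\ell^j_c+2N$ steps. By (17), every absence is shorter than $p^i_{c'}$. The claim now follows by induction from (S3) and (S1).

Thus all of $I$ is repaired within $H_G=NQ(N+\Lambda_{Q+1})$ steps. ∎

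**Theorem 3.** *For every constant $\gamma>1$, it is NP-hard to approximate $\mathrm{OPT}_1$ within a factor $\gamma$. This holds under Assumption 1, with the maps given as tables, equal weights and $H=\infty$.*

*Proof.* For every $\gamma$ there is a $D$ such that approximating $\alpha(G)$ within $\gamma$ is NP-hard on graphs of maximum degree at most $D$ [15]. With unit weights, the instance of Lemma 5 has $\mathrm{OPT}_1=\alpha(G)$. ∎

### C. Limits on the guarantee for several crews

The same construction shows that the factor in Theorem 1 cannot be brought arbitrarily close to one.

**Proposition 1.** *For every fixed $m\ge2$, Problem 1 with a finite time budget has no polynomial-time approximation scheme unless P = NP.*

*Proof.* The maximum independent set problem has no such scheme on graphs of maximum degree $3$ unless P = NP [16]. These graphs have $\alpha(G)\ge N/4$.

Take the instance of Lemma 5, with unit weights and $H=H_G$. Add $m-1$ staircases of weight $N$, each with the single stage $(1,H)$. An added node is repaired in time only if it is targeted at every step. If all of them are repaired, the original nodes share one crew. Otherwise the reward is at most $(m-1)N$. Hence $\mathrm{OPT}_m=(m-1)N+\alpha(G)$.

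For $\epsilon<1/(4m)$, a sequence with reward at least $(1-\epsilon)\mathrm{OPT}_m$ therefore repairs an independent set of size at least $\alpha(G)-\epsilon mN\ge(1-4m\epsilon)\alpha(G)$. ∎

## V. Conclusion

We determined when the recovery problem admits efficient constant-factor policies, for deterministic order-preserving dynamics on finitely many health levels. With two or more crews it always does. With one crew it does not in general, unless P = NP, but it does when each component's ratio of repair to deterioration is bounded by a constant on one side. The obstacle for a single crew is that holding one component interrupts work on another, and a second crew removes this obstacle.

Several questions remain. We have not optimized the constants, and they are far from the lower bound behind Proposition 1. The linear dependence on $\kappa$ is tight when one crew is compared with two, but a better dependence may be possible against $\mathrm{OPT}_1$ itself. Our running time is polynomial in the number of levels, and thus only pseudo-polynomial for constant rates written in binary. Finally, Lemma 1 relies on deterministic scalar dynamics, and it would be useful to know what survives under random deterioration or multidimensional health.
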